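# A Short Proof of the Feasible-Vector Error Bound for Almost Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider complementarity problems for $F(x)=Mx+\varphi(x)$, where $M$ is any real square matrix and $\varphi$ is diagonal, continuous and nondecreasing. Alefeld and Wang proved that a feasible vector of an auxiliary linear problem determines a box, centred at a given nonnegative approximation, which contains a solution. They assumed in addition a bound on the difference quotients of $\varphi$. We prove their theorem by one application of Brouwer's theorem and two sign checks. The proof uses no step sizes or difference quotients, and it does not need the additional assumption.

**Keywords:** Complementarity problem, feasible vector, error bound, Poincaré–Miranda theorem.

**Mathematics Subject Classification:** 90C33, 65G20, 47H10.

## 1 Introduction

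For a mapping $F:R^n\to R^n$, the complementarity problem $NCP(F)$ asks for a vector $x^*$ with $x^*\ge0$, $F(x^*)\ge0$ and $(x^*)^TF(x^*)=0$. Its solutions are exactly the zeros of

$$G(x):=\min\{x,F(x)\}. \tag{1.1}$$

Throughout, $F$ is *almost linear*:

$$F(x)=Mx+\varphi(x),\qquad \varphi(x)=(\varphi_i(x_i)), \tag{1.2}$$

where $M=(m_{ij})\in R^{n\times n}$ and every $\varphi_i:R\to R$ is continuous and nondecreasing.

Fix an approximation $\hat x\ge0$. Following Alefeld and Wang [5], split the indices into

$$\alpha:=\{i\mid \hat x_i\le F_i(\hat x)\},\qquad \beta:=\{i\mid \hat x_i>F_i(\hat x)\}, \tag{1.3}$$

and set

$$\tilde x_i:=\begin{cases}\hat x_i,& i\in\alpha,\\ 0,& i\in\beta,\end{cases}\qquad
\tilde y_i:=\begin{cases}F_i(\hat x),& i\in\alpha,\\ -|F_i(\hat x)|,& i\in\beta.\end{cases} \tag{1.4}$$

With $D$ the diagonal part of $M$, put

$$\tilde M:=D-|M-D|,\qquad \tilde q:=\tilde M\tilde x+\tilde y. \tag{1.5}$$

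The *feasible vectors* are the elements of

$$FEA(\tilde M,\tilde q):=\{u\in R^n\mid u\ge0,\ \tilde Mu+\tilde q\ge0\}.$$

Each of them defines a box

$$\mathcal D:=\{x\in R^n\mid |x-\hat x|\le r\},\qquad r:=\tilde x+u. \tag{1.6}$$

The main theorem of [5], Theorem 2.1 there, states that $\mathcal D$ contains a solution of $NCP(F)$, provided that constants $\gamma_i\ge0$ exist with

$$\frac{\varphi_i(x_i)-\varphi_i(\hat x_i)}{x_i-\hat x_i}\le\gamma_i\qquad (x\in\mathcal D,\ x_i\ne\hat x_i). \tag{1.7}$$

The only earlier proof known to us is the one in [5]. It builds a diagonal matrix $\Delta$ of step sizes from the $\gamma_i$. It then estimates $\max\{0,x-\Delta F(x)\}$ from both sides at every point of $\mathcal D$, to show that this mapping leaves $\mathcal D$ invariant, and applies Brouwer's theorem. Functions violating (1.7) are treated by a separate limit argument, for H-matrices with positive diagonal and under further conditions on $\hat x$.

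In Section 2 we project onto $\mathcal D$ instead, so that there is no invariance to prove. The component $F_i$ then has to be examined only where $x_i=\hat x_i\pm r_i$. There the increment of $\varphi_i$ has the favourable sign and can be discarded, however large it is. The step sizes, the condition (1.7) and the limit argument all disappear. Sections 3 and 4 recover the results of [5] on H-matrices for $\hat x\ge0$, and Section 5 explains the role of Brouwer's theorem. The main proof does not depend on these later sections.

The tools are classical. Our two sign checks are the boundary conditions of the Poincaré–Miranda theorem [11] for $G$. We do not invoke that theorem, but argue from Brouwer's theorem by the projection device familiar from variational inequalities; see Hartman and Stampacchia [8] and Eaves [7]. Miranda's theorem was used for error estimation in nonlinear systems by Kioustelidis [9]; see also [4]. Alefeld, Chen and Potra [2, 3] based interval existence tests on the mapping (1.1), and enclosures for almost linear problems with H-matrices appear in [6]. What we add is the observation that feasibility of $u$ gives Miranda's sign conditions for $G$ directly.

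As to notation, inequalities, absolute values, maxima and minima of vectors and matrices are taken entry by entry. We write $I$ for the identity matrix, $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. A matrix $M$ with positive diagonal is an *H-matrix* if $\tilde M$ is invertible and $\tilde M^{-1}\ge0$.

## 2 Existence and Error Estimation

The one result we use without proof is Brouwer's fixed-point theorem [12]: *a continuous mapping of a nonempty compact convex subset of $R^n$ into itself has a fixed point.*

**Theorem 2.1.** *Let $F$ be given by (1.2), with $M$ arbitrary and every $\varphi_i$ continuous and nondecreasing. Let $\hat x\ge0$, $u\in FEA(\tilde M,\tilde q)$ and $r=\tilde x+u$. Then $NCP(F)$ has a solution $x^*$ with $|x^*-\hat x|\le r$.*

*Proof.* Feasibility of $u$ means that $r\ge\tilde x$ and $\tilde Mr\ge-\tilde y$. By (1.4), this gives $r\ge0$ and, for every $i$,

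$$\hat x_i+r_i\ge0\quad\text{and}\quad F_i(\hat x)+(\tilde Mr)_i\ge0, \tag{2.1}$$

$$\hat x_i-r_i\le0\quad\text{or}\quad F_i(\hat x)-(\tilde Mr)_i\le0. \tag{2.2}$$

In (2.2) the first alternative holds for $i\in\alpha$ and the second for $i\in\beta$.

Let $P(z):=\min\{\hat x+r,\max\{\hat x-r,z\}\}$ be the projection onto $\mathcal D$. By Brouwer's theorem there is an $x\in\mathcal D$ with $x=P(x-G(x))$. For any $i$ we have

$$F_i(x)=F_i(\hat x)+m_{ii}(x_i-\hat x_i)+\sum_{j\ne i}m_{ij}(x_j-\hat x_j)+\big[\varphi_i(x_i)-\varphi_i(\hat x_i)\big],$$

where the sum over $j$ has modulus at most $\sum_{j\ne i}|m_{ij}|r_j$.

If $G_i(x)<0$, then $P$ lowers $x_i-G_i(x)$ to $x_i$, so $x_i=\hat x_i+r_i$. The bracket is then nonnegative, whence $F_i(x)\ge F_i(\hat x)+(\tilde Mr)_i$. Now (2.1) gives $G_i(x)\ge0$, a contradiction.

If $G_i(x)>0$, then $P$ raises $x_i-G_i(x)$ to $x_i$, so $x_i=\hat x_i-r_i$. The bracket is then nonpositive, whence $F_i(x)\le F_i(\hat x)-(\tilde Mr)_i$. Now (2.2) gives $G_i(x)\le0$, a contradiction.

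Hence $G(x)=0$, and $x^*=x$ is the required solution. □

This is Theorem 2.1 of [5] with the hypothesis (1.7) omitted. The proof allows $r_i=0$ and diagonal entries $m_{ii}$ of any sign.

## 3 Discussion for the H-Matrix Case

For an H-matrix with positive diagonal, [5] gives an explicit feasible vector. Theorem 2.1 turns it into an error bound whether or not $\varphi$ is Lipschitz continuous.

**Theorem 3.1.** *Let $F$ be as in Theorem 2.1, let $M$ be an H-matrix with positive diagonal, and let $\hat x\ge0$. Then $NCP(F)$ has exactly one solution $x^*$, and*

$$|\hat x-x^*|\le\tilde x+\tilde M^{-1}\max\{0,-\tilde q\}. \tag{3.1}$$

*Proof.* The vector $u=\tilde M^{-1}\max\{0,-\tilde q\}$ satisfies $u\ge0$ and $\tilde Mu+\tilde q=\max\{\tilde q,0\}\ge0$. Theorem 2.1 therefore provides a solution satisfying (3.1).

Uniqueness is known [1], and we include the usual argument. Let $x,z$ be solutions and $d=|x-z|$. If $x_i>z_i$, then $x_i>0$, so $F_i(x)=0$ and

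$$(\tilde Md)_i\le F_i(x)-F_i(z)\le0.$$

The case $x_i<z_i$ is symmetric. If $d_i=0$, then $(\tilde Md)_i=-\sum_{j\ne i}|m_{ij}|d_j\le0$. Thus $\tilde Md\le0$, and $\tilde M^{-1}\ge0$ forces $d=0$. □

In [5], the bound (3.1) is obtained once under (1.7), in Theorem 2.4, and again in Theorem 3.1. The second version assumes that $\hat x_i\ne F_i(\hat x)$ for all $i$ and that $\hat x$ is a limit of points at which $\varphi$ is Lipschitz continuous. For $\hat x\ge0$, none of these conditions is needed. The second version is printed for all $\hat x\in R^n$, but nonnegativity cannot be dropped.

**Example 3.2.** Take $n=1$, $F(x)=2x+\frac12$ and $\hat x=-1$. Then $F(\hat x)=-\frac32<\hat x$, so $\tilde x=0$ and $\tilde q=-\frac32$. The right-hand side of (3.1) equals $\frac34$, whereas the only solution $x^*=0$ has distance $1$ from $\hat x$.

## 4 Comparison with the Bound of Alefeld and Chen

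Theorem 4.1 of [5] shows that (3.1) is at least as sharp as the error bound of [1]. For completeness we give the argument of [5] in condensed form.

**Theorem 4.1 ([5]).** *If $M$ is an H-matrix with positive diagonal and $\hat x\ge0$, then*

$$\tilde x+\tilde M^{-1}\max\{0,-\tilde q\}\le\tilde M^{-1}\max\{D,I\}\,|G(\hat x)|.$$

*Proof.* Put $\rho=|G(\hat x)|$. For $i\in\alpha$ we have $\tilde x_i=\rho_i$ and $-\tilde y_i\le0$. For $i\in\beta$ we have $\tilde x_i=0$ and $-\tilde y_i=\rho_i$. Hence $\tilde M\tilde x\le D\tilde x\le D\rho$ and $-\tilde y\le\rho$, so that

$$\tilde M\tilde x+\max\{0,-\tilde q\}=\max\{\tilde M\tilde x,-\tilde y\}\le\max\{D,I\}\rho .$$

Multiplying by $\tilde M^{-1}\ge0$ gives the claim. □

## 5 Concluding Remarks

**Remark 5.1.** The proof of Theorem 2.1 never uses the inequalities in (1.3). The theorem thus holds for every partition of the indices into sets $\alpha$ and $\beta$, as long as (1.4) and (1.5) are formed with that partition. In particular, it does not matter for its validity if rounding errors put an index into the wrong set (compare [5, Remark 5.2]).

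**Remark 5.2.** One might hope to dispense with Brouwer's theorem as well. However, Theorem 2.1 implies Brouwer's theorem by a short elementary argument, already for constant $\varphi$, where (1.7) holds trivially. Any proof for arbitrary $M$ therefore yields a proof of Brouwer's theorem. The argument adapts the squared-distance imitation games of McLennan and Tourky [10].

Let $C$ be a nonempty compact convex subset of a Euclidean space, let $f:C\to C$ be continuous, and let $\varepsilon>0$. Choose $\delta>0$ such that $\|f(z)-f(w)\|\le\varepsilon$ whenever $\|z-w\|\le\delta$. Choose $z_1,\dots,z_n\in C$, with $n\ge2$ and repetitions allowed, such that every point of $C$ is within $\delta$ of some $z_i$. Set

$$m_{ij}=1+\|z_i-f(z_j)\|^2,\qquad \varphi\equiv-e,\qquad \hat x=e.$$

Then $F(e)\ge(n-1)e\ge e$, so $\beta$ is empty and $\tilde q=(\tilde M+M)e-e=2De-e\ge0$. Thus $u=0$ is feasible, and Theorem 2.1 yields a solution $x^*$. It is nonzero because $Mx^*\ge e$. With $p=x^*/(e^Tx^*)$ and $w=\sum_jp_jf(z_j)\in C$, expanding the squares gives

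$$(Mp)_i=\|z_i-w\|^2+1+\sum_jp_j\|f(z_j)-w\|^2 .$$

If $p_i>0$, complementarity makes $(Mp)_i$ a smallest component of $Mp$, and hence $\|z_i-w\|\le\delta$. Consequently

$$\|w-f(w)\|\le\sum_jp_j\|f(z_j)-f(w)\|\le\varepsilon .$$

Since $\varepsilon$ is arbitrary and $C$ is compact, $f$ has a fixed point.
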